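\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}

\title{The cost of discretisation in statistical inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many values of the kernel are needed to solve an integral equation of the first kind from data with white noise of level $\delta$. For $C^r$ kernels on $[0,1]^d\times[0,1]^d$, $r>d$, and H\"older source conditions of every order, we determine the exact order of the number of values required for the minimax rate. Up to a critical smoothness of the solution it is $\delta^{-2d/(r+d)}$, and it is attained without knowing that smoothness. The optimal discretisation is random: every deterministic one needs polynomially more values. We also determine what can be achieved with a smaller budget. There it is optimal to stop coarsening the mesh and to discard a part of the data instead, and the effective sample size becomes proportional to the budget. The lower bounds hold for all methods, including those which choose their nodes after inspecting the data.
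\end{abstract}

\section{Introduction}

Let $\Omega=[0,1]^d$ and let $K:L^2(\Omega)\to L^2(\Omega)$ be the integral operator $(Kx)(s)=\int_\Omega k(s,t)x(t)\,dt$. The task is to recover $x^\dagger$ from
\begin{equation}\label{eq:model}
y^\delta=Kx^\dagger+\delta Z,
\end{equation}
where $Z$ is Gaussian white noise and $0\le\delta\le1$. We fix an integer $r>d$ and a number $\nu>0$, and assume that
\begin{itemize}
\item $k$ belongs to the class $\mathcal K$ of functions in $C^r(\Omega\times\Omega)$ whose partial derivatives of order $0,\dots,r$ are bounded by one,
\item $x^\dagger$ belongs to the source set $\mathcal X_\nu(K):=\{(K^*K)^{\nu/2}\xi:\|\xi\|\le1\}$.
\end{itemize}
Nothing else is assumed about the singular values or singular functions. Throughout,
\[
\beta:=\frac rd,\qquad a:=\beta+\frac12,\qquad \kappa:=\frac{a\nu}{a\nu+\beta+1}.
\]
If the kernel is known completely, the best worst-case error is of order $\delta^\kappa$. In a computation, however, the kernel enters through finitely many of its values, from which the system matrix is assembled. We count these values.

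A \emph{method with budget $N$} has free access to $y^\delta$ and to a random seed. It chooses $N$ nodes $(s_i,t_i)$ one after another, receives the numbers $k(s_i,t_i)$, and returns an estimate $\hat x$. Each node may depend on the data, the seed and the values received so far. The smallest possible error is
\begin{equation}\label{eq:error}
e(\delta,N):=\inf_{\text{methods}}\ \sup_{k\in\mathcal K}\ \sup_{x^\dagger\in\mathcal X_\nu(K)}\big(\E\|\hat x-x^\dagger\|^2\big)^{1/2}.
\end{equation}
We write $e^{\det}(\delta,N)$ for the same quantity when each node may depend only on the earlier kernel values. This covers the usual quadrature, Galerkin and collocation schemes, adaptive or not. Dependence on the data has to be excluded here, because the noise could serve as a random seed.

The question is prompted by Jahn \cite{jahn}, who treats the discretisation dimension as a parameter to be chosen together with the regularisation. He names two ways of shrinking a large system, averaging its rows and dropping them, and observes numerically that very coarse averaged systems suffice. His theorems concern projections onto singular vectors, and a reduction of the columns is left as an open point. Griebel and Jahn \cite{gj} proved that averaging preserves the order of the error for a class of one-dimensional equations, and bounded the cost of the resulting scheme. These are upper bounds for particular schemes. They leave open how far the cost can be reduced, and by which kind of reduction.

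For bounded deterministic noise, economical Galerkin schemes and their optimality were studied by Pereverzev \cite{per}, Pereverzev and Solodky \cite{ps} and Maa{\ss} \textit{et al.} \cite{mprs}. Math\'e and Pereverzev \cite{mp} treat the discretisation of the data under white noise. For well-posed equations of the second kind, the randomised complexity was found by Heinrich and Math\'e \cite{hm} and Heinrich \cite{hei}. Inverse problems in which the operator is observed with a given random error were analysed by Efromovich and Koltchinskii \cite{ek} and Hoffmann and Rei{\ss} \cite{hr}. We are not aware of earlier matching bounds for \eqref{eq:error}. The difficulty is that the two sources of error interact: the data carry information about the kernel, and a method may resolve some rows of the kernel accurately at the price of ignoring the data in all others.

We now describe a method which turns out to be optimal. Let $\D:=\{2^{dj}:j\ge0\}$. For $L\in\D$, \emph{mesh $L$} is the partition of $\Omega$ into $L$ congruent cubes, and a \emph{cell} is a product of two such cubes. On each cell we interpolate $k$ at a fixed pattern of $r^{2d}$ nodes by a polynomial of degree $r-1$ in each variable. The result $k_L$ satisfies, by Taylor's formula,
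\begin{equation}\label{eq:interp}
\|k-k_L\|_\infty\le CL^{-\beta},
\end{equation}
and its integral operator $K_L$ has rank at most $r^dL$.

Let $S$ be a union of $q\in\D$ cubes of mesh $L$. These are the rows which are kept. We equip $L^2(S)$ with the normalised inner product $(u,v)_S:=\frac Lq\int_Suv$ and write $K_S$ and $K_{L,S}$ for $K$ and $K_L$ followed by restriction to $S$. Put $n:=qL$ and $L_\ell:=2^{d\ell}L$, and let $\ell_*$ be the smallest $\ell\ge1$ with $2^{d\ell\beta}\ge\sqrt n$. Draw a level $\ell\in\{1,\dots,\ell_*\}$ with probability $p_\ell$ proportional to $2^{-d\ell(\beta-1)}$. Then draw uniformly one of the $2^{2d\ell}n$ cells $Q\subset S\times\Omega$ of mesh $L_\ell$, and let $X$ be the integral operator with kernel
\[
p_\ell^{-1}\,2^{2d\ell}n\,\big(k_{L_\ell}-k_{L_{\ell-1}}\big)\one_Q .
\]
With independent copies $X_1,\dots,X_n$ of $X$, the \emph{random discretisation of $K_S$ on mesh $L$} is
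\begin{equation}\label{eq:T}
T:=K_{L,S}+\frac1n\sum_{i=1}^nX_i .
\end{equation}
It requires at most $3r^{2d}n$ kernel values. The construction uses Heinrich's multilevel Monte Carlo idea \cite{hei}, with a random level as in Rhee and Glynn \cite{rg}, and is related to the random sparsification of matrices by Achlioptas and McSherry \cite{am}.

\begin{algorithm}[h]
\caption{Random discretisation with dropped rows}
\begin{algorithmic}[1]
\STATE Given $m\le q\le L$ in $\D$ such that $M:=\sqrt{qL}\in\D$; set $\sigma:=m^{-a}$.
\STATE Compute a random discretisation $T_1$ of $K$ on mesh $M$, keeping all rows.
\STATE Let $R_m$ be the spectral projection of $T_1^*T_1$ for the interval $[0,\sigma^2]$.
\STATE Split the cubes of mesh $L$ into $q$ groups of equal size, draw independently one cube from each group, and let $S$ be their union.
\STATE Compute a new random discretisation $T$ of $K_S$ on mesh $L$.
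\STATE Minimise $\|Tx\|_S^2-2(y^\delta,Tx)_S+\sigma^2\|R_mx\|^2$ and let $x_m^\delta$ be the projection of the minimiser onto the unit ball ($x_m^\delta:=0$ if there is no unique minimiser).
\end{algorithmic}
\end{algorithm}

Algorithm 1 needs at most $6r^{2d}qL$ kernel values, and it sees the data only through local weighted averages on $S$. We state two consequences of the main results before giving them in full. Put
\[
L_\delta:=\delta^{-\frac1{\beta+1}},\qquad N_\delta:=L_\delta^2=\delta^{-\frac{2d}{r+d}}.
\]

\begin{corollary}\label{cor1}
For every sufficiently large constant $A$, the smallest $N$ with $e(\delta,N)\le A\delta^\kappa$ is, as $\delta\to0$, of exact order
\[
\delta^{-\frac2{\beta+1}}\quad\text{if }\nu\le2\beta+2,\qquad\qquad \delta^{-\frac{2\nu}{a\nu+\beta+1}}\quad\text{if }\nu\ge2\beta+2 .
\]
The smallest $N$ with $e^{\det}(\delta,N)\le A\delta^\kappa$ is of exact order $\delta^{-\frac{2a(1+\nu)}{\beta(a\nu+\beta+1)}}$. For all $r>d$ and $\nu>0$ this is larger by a power of $1/\delta$.
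\end{corollary}

The second corollary describes budgets which are too small for the minimax rate.

\begin{corollary}\label{cor2}
Let $\nu\le2$ and $\frac{2+\nu}{2+2\nu}<\vartheta<1$. Then, uniformly for $N_\delta^\vartheta\le N\le N_\delta$,
\[
e(\delta,N)\asymp\Big(\delta\sqrt{N_\delta/N}\Big)^{\kappa}.
\]
The upper bound is attained by Algorithm 1 with $L\asymp L_\delta$, which uses a fraction of order $N/N_\delta$ of the data.
\end{corollary}

Thus the optimal mesh is fixed by the noise level. When the budget shrinks, the mesh stays as it is and rows are dropped. Section \ref{sec:main} contains the general statements and Section \ref{sec:proofs} the proofs. Section \ref{sec:ex} gives an example and lists what remains open.

\section{Main results}\label{sec:main}

The letters $c,C$ denote positive constants which depend only on $r,d,\nu$ and may change from line to line. The same applies to the constants hidden in $\asymp$. We define the effective noise level
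\begin{equation}\label{eq:deltaN}
\delta_N:=\max\Big(\delta,\ \delta^{\frac\beta{\beta+1}}N^{-\frac12}\Big),
\end{equation}
which for $\delta>0$ equals $\delta\max(1,\sqrt{N_\delta/N})$.

\begin{theorem}\label{th1}
For all $\delta\in[0,1]$ and $N\ge2$,
\begin{equation}\label{eq:upper}
e(\delta,N)\le C\Big(\delta_N^\kappa+\big(N^{-a}\log^\beta N\big)^{\frac\nu{2+\nu}}+N^{-\frac a2}\Big).
\end{equation}
If $\nu\le2$ or $\delta\ge N^{-a}$, then also
\begin{equation}\label{eq:lower}
e(\delta,N)\ge c\Big(\delta_N^\kappa+N^{-\frac{a\nu}{2+\nu}}+N^{-\frac a2}\Big).
\end{equation}
\end{theorem}

The logarithm is irrelevant if $\nu>2$ or if the first term dominates. With $\delta=0$ the theorem gives, for $\nu\le2$ and up to the logarithm, the rate $N^{-a\nu/(2+\nu)}$ for first-kind equations with exact data.

\begin{remark}
We explain the three terms. The error of \eqref{eq:T} acts on a fixed solution like white noise of level $L^{-\beta}n^{-1/2}$, see Lemma \ref{lem:T}. Dropping rows raises the level of the data noise to $\delta\sqrt{L/q}=\delta Ln^{-1/2}$. The sum of the two levels is smallest for $L\asymp L_\delta$, whatever the budget, and this gives $\delta_N$. Keeping all rows and coarsening to $L\asymp\sqrt N<L_\delta$ would give the larger level $N^{-(\beta+1)/2}$. The second term arises because at least $m$ rows are needed to determine $m$ components of the solution. The third term is the error with which the leading singular functions can be computed. Its exponent is that of parametric integration, see Heinrich and Sindambiwe \cite{hs}.
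\end{remark}

For deterministic nodes the critical budget is $N_\delta^{\det}:=\delta^{-\frac{2a(1+\nu)}{\beta(a\nu+\beta+1)}}$.

\begin{theorem}\label{th2}
If $\delta>0$ and $N\ge CN_\delta^{\det}$, then $e^{\det}(\delta,N)\le C\delta^\kappa$. Conversely, for every $A>0$ there are $c_A,\delta_A>0$ such that $e^{\det}(\delta,N)>A\delta^\kappa$ whenever $0<\delta\le\delta_A$ and $N\le c_AN_\delta^{\det}$.
\end{theorem}

\subsection{Additional remarks}

The budget $N_\delta$ does not involve $\nu$, and the remaining parameter $m$ can be chosen from the data at no further cost in kernel values. Let $q=L$ be the smallest element of $\D$ with $L\ge L_\delta$, and let $n=L^2$. With the constant $C_1=C_1(r,d)$ of Proposition \ref{prop} below, put
\[
\mathcal M:=\{m\in\D:\log n\le m\le L/(C_1\log n)\}.
\]
Compute $x_m^\delta$ for all $m\in\mathcal M$ from the same $T_1$ and $T$, and apply Lepski's rule \cite{lep},
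\[
\hat m:=\min\big\{m\in\mathcal M:\ \|x^\delta_m-x^\delta_{m'}\|\le\tau\,(m')^{\beta+1}\delta\ \text{ for all }m'\in\mathcal M,\ m'\ge m\big\}.
\]

\begin{theorem}\label{th3}
This method uses $O(N_\delta)$ kernel values. There is $\tau_0=\tau_0(r,d)$ such that for every $\tau\ge\tau_0$ and every $\nu\in(0,2\beta+2]$,
\[
\lim_{A\to\infty}\ \limsup_{\delta\to0}\ \sup_{k\in\mathcal K}\ \sup_{x^\dagger\in\mathcal X_\nu(K)}\Prob\big(\|x^\delta_{\hat m}-x^\dagger\|>A\delta^\kappa\big)=0 .
\]
\end{theorem}

The proofs of the upper bounds in Theorems \ref{th1} and \ref{th2} use only that $Z$ is independent of the seed and $\E(Z,u)^2\le\|u\|^2$. They therefore hold for white noise with finite second moments, the setting of \cite{jahn}.

\section{Proofs}\label{sec:proofs}

We use three known results on random matrices.
\begin{itemize}
\item[(M1)] \cite[Theorem 1.1]{tropp} Let $Y_i$ be independent positive semidefinite $D\times D$ matrices with $\|Y_i\|\le b$ and $\sum\E Y_i=I$. Then $\Prob(\lambda_{\min}(\sum Y_i)\le\frac12)\le De^{-1/(8b)}$.
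\item[(M2)] \cite[Theorem 1.6]{tropp} Let $Y_i$ be independent centred $D_1\times D_2$ matrices with $\|Y_i\|\le b$, and let $\|\sum\E Y_iY_i^*\|$ and $\|\sum\E Y_i^*Y_i\|$ be at most $v$. Then
\[
\Prob\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le(D_1+D_2)\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\]
\item[(M3)] \cite[Theorem 4.4.5]{ver} A $D_1\times D_2$ matrix with independent centred entries in $[-1,1]$ has norm at most $C(\sqrt{D_1}+\sqrt{D_2}+t)$ with probability at least $1-2e^{-t^2}$.
\end{itemize}

\subsection{Proof of the upper bound in Theorem \ref{th1}}

In this subsection $m\in\D$, $\sigma=m^{-a}$, $q\le L$ and $n=qL\ge4$. The constants in Lemmas \ref{lem:dim}--\ref{lem:rows} do not depend on $\nu$.

\begin{lemma}\label{lem:dim}
For every $S$, the operator $W_m:=(K_S^*K_S+\sigma^2)^{-1/2}K_S^*$ satisfies $\|W_m\|\le1$ and $\|W_m\|_\HS^2\le Cm$. Moreover, for all $x\in L^2(\Omega)$,
\begin{equation}\label{eq:sup}
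\|Kx\|_\infty\le C\sqrt m\,\big(\|Kx\|+\sigma\|x\|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $s_j$ be the singular values of $K_S$. By \eqref{eq:interp}, $K_S$ is within $Cm^{-\beta}$ in Hilbert--Schmidt norm of an operator of rank at most $r^dm$. Hence
\[
\|W_m\|^2_\HS=\sum_j\frac{s_j^2}{s_j^2+\sigma^2}\le r^dm+C\sigma^{-2}m^{-2\beta}\le Cm .
\]
On a cube $B$ of mesh $m$, the function $K_mx$ is a polynomial of bounded degree, and $\|Kx-K_mx\|_\infty\le Cm^{-\beta}\|x\|$. Therefore
\[
\|K_mx\|_{L^\infty(B)}\le C\sqrt m\,\|K_mx\|_{L^2(B)}\le C\sqrt m\,\|Kx\|+Cm^{-\beta}\|x\|.
\]
Since $m^{-\beta}=\sqrt m\,\sigma$, \eqref{eq:sup} follows.
\end{proof}

\begin{lemma}\label{lem:T}
Fix $S$, let $T$ be given by \eqref{eq:T}, and put $F:=T-K_S$ and $\varepsilon:=L^{-\beta}n^{-1/2}$. For unit vectors $u$ and $x$,
\[
\E(u,Fx)_S^2\le C\varepsilon^2,\quad \E\|Fx\|_S^2\le Cq\varepsilon^2,\quad \E\|F^*u\|^2\le CL\varepsilon^2,\quad \E\|F\|_\HS^2\le Cn\varepsilon^2 .
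\]
With probability at least $1-n^{-a}$ we have $\|F\|\le C\varepsilon\sqrt{L\log n}$.
\end{lemma}

\begin{proof}
The sum over the levels telescopes, so $\E T=K_{L_{\ell_*},S}$. By \eqref{eq:interp} and the choice of $\ell_*$ we have $\|\E F\|_\HS\le C\varepsilon$. It remains to consider $F-\E F=\frac1n\sum_i(X_i-\E X)$.

Put $q_\ell:=2^{d\ell}q$. For a cell $Q=B\times B'$ of mesh $L_\ell$, let $D_Q$ be the operator with kernel $(k_{L_\ell}-k_{L_{\ell-1}})\one_Q$. It maps $L^2(B')$ to $L^2(B)$, and $\|D_Q\|_\HS^2\le CL_\ell^{-2\beta}/(q_\ell L_\ell)$. There are $q_\ell$ cubes $B$ and $L_\ell$ cubes $B'$, and $X=p_\ell^{-1}q_\ell L_\ell D_Q$ with probability $p_\ell/(q_\ell L_\ell)$. Since $\beta>1$, we have $p_\ell^{-1}\le C2^{d\ell(\beta-1)}$. Thus
\begin{align*}
\E(u,Xx)_S^2&\le C\sum_\ell p_\ell^{-1}L_\ell^{-2\beta}\sum_{B,B'}\|u\one_B\|_S^2\|x\one_{B'}\|^2\le CL^{-2\beta},\\
\E\|Xx\|_S^2&\le C\sum_\ell p_\ell^{-1}L_\ell^{-2\beta}q_\ell\le CqL^{-2\beta},\\
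\E\|X^*u\|^2&\le C\sum_\ell p_\ell^{-1}L_\ell^{-2\beta}L_\ell\le CL\cdot L^{-2\beta},
\end{align*}
and, for every outcome,
\begin{equation}\label{eq:Xbound}
\|X\|_\HS\le Cp_\ell^{-1}L_\ell^{-\beta}\sqrt{q_\ell L_\ell}\le CL^{-\beta}\sqrt n=Cn\varepsilon .
\end{equation}
The four moment bounds follow by independence. All $X_i$ act between fixed spaces of piecewise polynomials of dimension at most $Cn^2$. We apply (M2) with $b=C\varepsilon$ and $v=CL\varepsilon^2$, and use $\log n\le2L$, to obtain the last claim.
\end{proof}

The next lemma shows that the retained rows still see every direction which matters. Arguments of this type are familiar from Nystr\"om subsampling, see Rudi, Camoriano and Rosasco \cite{rcr}.

\begin{lemma}\label{lem:rows}
Let $S$ be drawn as in Algorithm 1 and let $q\ge C_1m\log n$ with $C_1=C_1(r,d)$ large enough. With probability at least $1-n^{-a}$,
\[
\|Kx\|\le2\|K_Sx\|_S+\tfrac\sigma8\|x\|\qquad\text{for all }x .
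\]
\end{lemma}

\begin{proof}
Put $\sigma':=\sigma/32$. By \eqref{eq:interp} and $a\le2\beta$, there is a mesh $L'\le Cm^2$ with $\|k-k_{L'}\|_\infty\le\sigma'$. The operator $\bar K:=K_{L'}$ vanishes on the orthogonal complement of a space of dimension at most $Cm^2$. On this space consider the quadratic forms
\[
\mathfrak a(x):=\|\bar Kx\|^2+\sigma'^2\|x\|^2,\qquad \mathfrak a_i(x):=\frac1q\Big(L\int_{B_i}|\bar Kx|^2+\sigma'^2\|x\|^2\Big),
\]
where $B_i$ is the cube drawn from the $i$-th group. The $\mathfrak a_i$ are independent, $\sum_i\E\mathfrak a_i=\mathfrak a$, and $\mathfrak a_i\le C\frac mq\mathfrak a$ by \eqref{eq:sup}. We apply (M1) in the inner product defined by $\mathfrak a$. It gives $\sum_i\mathfrak a_i\ge\mathfrak a/2$, except with probability $Cm^2e^{-cq/m}\le n^{-a}$. On this event $\|\bar Kx\|^2\le2\|\bar Kx\|_S^2+\sigma'^2\|x\|^2$ for all $x$. Replacing $\bar K$ by $K$ on both sides yields $\|Kx\|\le\sqrt2\|K_Sx\|_S+(2+\sqrt2)\sigma'\|x\|$.
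\end{proof}

The source condition refers to $K$, whereas the penalty is built from an approximation of $K$. The following variant of Wedin's perturbation argument \cite{wed} connects the two. It needs bounds for fixed vectors only.

\begin{lemma}\label{lem:bias}
Let $\tilde K=K+G$ be a bounded random operator with $\E\|Gv\|^2\le\gamma^2$ and $\E\|G^*v\|^2\le\gamma^2$ for all unit vectors $v$. Let $R$ be the spectral projection of $\tilde K^*\tilde K$ for $[0,\sigma^2]$. Then, for $x^\dagger\in\mathcal X_\nu(K)$,
\[
\big(\E\|Rx^\dagger\|^2\big)^{1/2}\le(2\sigma)^\nu+2\gamma\max(1,\sigma^{\nu-1}).
\]
\end{lemma}

\begin{proof}
Let $z_0$ be the part of $x^\dagger$ which belongs to singular values of $K$ above $2\sigma$. Then $\|x^\dagger-z_0\|\le(2\sigma)^\nu$. Put $z_j:=(K^*K)^{-j}z_0$. We have $K^*K=\tilde K^*\tilde K-\tilde K^*G-G^*K$. The projection $R$ commutes with $\tilde K^*\tilde K$, and $\|R\tilde K^*\|\le\sigma$. Hence
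\[
\|Rz_{j-1}\|=\|RK^*Kz_j\|\le\sigma^2\|Rz_j\|+\sigma\|Gz_j\|+\|G^*Kz_j\| .
\]
The $L^2(\Prob)$-norm of the last two terms is at most $\frac32\gamma\|Kz_j\|\le\frac32\gamma(2\sigma)^{-2(j-1)}\|Kz_1\|$. We iterate the inequality and use $\sigma^{2j}\|z_j\|\to0$. This gives $(\E\|Rz_0\|^2)^{1/2}\le2\gamma\|Kz_1\|$. Finally, $\|Kz_1\|=\|(K^*K)^{-1/2}z_0\|\le\max(1,\sigma^{\nu-1})$.
\end{proof}

\begin{proposition}\label{prop}
There is $C_1=C_1(r,d)\ge1$ such that, whenever $q\ge C_1m\log n$, Algorithm 1 satisfies
\[
\big(\E\|x_m^\delta-x^\dagger\|^2\big)^{1/2}\le C\Big(m^{-a\nu}+n^{-a/2}+m^{\beta+1}\,\frac{\delta L+L^{-\beta}}{\sqrt n}\Big).
\]
\end{proposition}

\begin{proof}
Let $\mathcal G$ be the event on which the conclusion of Lemma \ref{lem:rows} holds and the norm bound of Lemma \ref{lem:T} holds for both $T_1$ and $T$. Its complement has probability at most $3n^{-a}$, and the error is always at most $2$. So it suffices to argue on $\mathcal G$. Since $C_1m\log n\le q\le M\le L$, for $C_1$ large we have on $\mathcal G$
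\[
\|T_1-K\|\le CM^{-a}\sqrt{\log n}\le\tfrac\sigma8,\qquad \|F\|\le CL^{-\beta}q^{-1/2}\sqrt{\log n}\le\tfrac\sigma8 .
\]
Consequently, for every $x$,
\[
\sigma\|(I-R_m)x\|\le\|T_1x\|\le\|Kx\|+\tfrac\sigma8\|x\|\le2\|K_Sx\|_S+\tfrac\sigma4\|x\|\le2\|Tx\|_S+\tfrac\sigma2\|x\|.
\]
Hence $\frac\sigma2\|x\|\le2\|Tx\|_S+\sigma\|R_mx\|$. Together with $\|F\|\le\sigma/8$, this shows that $\mathcal B:=T^*T+\sigma^2R_m$ satisfies
\[
\sigma^2\le K_S^*K_S+\sigma^2\le C\mathcal B .
\]
With respect to $(\cdot,\cdot)_S$ the data are $K_Sx^\dagger+\delta_SZ_S$, where $Z_S$ is white noise and $\delta_S=\delta\sqrt{L/q}=\delta L/\sqrt n$. Put $\zeta:=\delta_SZ_S-Fx^\dagger$. The minimiser in Algorithm 1 equals
\[
x^\dagger+\mathcal B^{-1}\big(K_S^*\zeta+F^*\zeta-\sigma^2R_mx^\dagger\big).
\]
Projecting onto the unit ball does not increase the distance to $x^\dagger$. Thus on $\mathcal G$
\begin{equation}\label{eq:path}
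\|x^\delta_m-x^\dagger\|\le C\big(\|R_mx^\dagger\|+\sigma^{-1}\|W_m\zeta\|+\sigma^{-2}\|F^*\zeta\|\big),
\end{equation}
with $C$ independent of $\nu$.

We bound the three terms in $L^2(\Prob)$. By Lemma \ref{lem:T}, Lemma \ref{lem:bias} applies to $T_1$ with $\gamma=CM^{-a}\le C\sigma$. So the first term contributes at most $C(\sigma^\nu+n^{-a/2})$.

Given $S$, the operator $W_m$ is deterministic. Lemmas \ref{lem:dim} and \ref{lem:T} give $\E\|W_m\zeta\|^2\le Cm(\delta_S+\varepsilon)^2$. So the second term contributes at most $Cm^{\beta+1}(\delta_S+\varepsilon)$.

For the third term we use $\E\|F^*Z_S\|^2\le\E\|F\|^2_\HS$ and $\|F^*Fx^\dagger\|\le\|F\|\,\|Fx^\dagger\|_S$. Since $\varepsilon\sqrt n=L^{-\beta}$, Lemma \ref{lem:T} yields
\begin{equation}\label{eq:second}
\big(\E\|F^*\zeta\|^2\one_{\mathcal G}\big)^{1/2}\le C(\delta_S+\varepsilon)L^{-\beta}\sqrt{\log n}.
\end{equation}
Now $\sigma^{-2}L^{-\beta}=m^{\beta+1}(m/L)^\beta$ and $m/L\le1/\log n$. So the third term obeys the same bound as the second.
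\end{proof}

We come to \eqref{eq:upper}. For bounded $N$ the estimate $\hat x=0$ suffices, so let $N$ be large. Let $n$ be the largest square of an element of $\D$ with $6r^{2d}n\le N$. Let $m$ be the largest element of $\D$ with
\[
m^{a\nu+\beta+1}\delta_N\le1\qquad\text{and}\qquad m^{a(2+\nu)}\le n^a/\log^\beta n .
\]
Then $C_1m\log n\le\sqrt n$. Among the elements of $\D$ in the interval $[\sqrt n,\ n/(C_1m\log n)]$ let $L$ be one closest to $L_\delta$ (the largest if $\delta=0$), and put $q:=n/L$. According to whether $L_\delta$ lies below, in or above this interval, $(\delta L+L^{-\beta})/\sqrt n$ is at most a constant times
\[
\delta,\qquad \delta^{\frac\beta{\beta+1}}n^{-\frac12}\qquad\text{or}\qquad m^\beta n^{-a}\log^\beta n .
\]
In each case the last term in Proposition \ref{prop} is at most $Cm^{-a\nu}$, by the choice of $m$. By maximality, $m^{-a\nu}$ is at most a constant times the first two terms of \eqref{eq:upper}. \qed

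\subsection{Proof of the lower bound in Theorem \ref{th1}}

It suffices to prove lower bounds for $x^\dagger\in\rho\mathcal X_\nu(K)$ with a constant $\rho\ge1$. Indeed, one can divide the data by $\rho$ and add independent noise to restore the level $\delta$. So the error for the larger set is at most $\rho\,e(\delta,N)$, and likewise for $e^{\det}$. Since $e(\delta,N)$ is non-increasing in $N$, we may also assume that $N$ exceeds any given constant.

\paragraph{Building blocks.}
Fix three disjoint closed cubes $G_1,G_2,G_3\subset\Omega$. Fix a smooth function $\chi$ with $\|\chi\|=1$ which is a positive constant on $G_1$ and vanishes on $G_2\cup G_3$. For $L\in\D$, split $G_i$ into $L$ congruent cubes. Let $\psi^{(i)}_{L,1},\dots,\psi^{(i)}_{L,L}$ be $L^2$-normalised copies of a fixed smooth non-negative bump, supported in the interiors of these cubes. Their derivatives of order $l\le r$ are bounded by $CL^{1/2+l/d}$, and $(\psi^{(1)}_{L,j},\chi)=gL^{-1/2}$ with a constant $g>0$.

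We write $u\otimes v$ for the operator with kernel $u(s)v(t)$. Let $U^{L}$ be an orthogonal $L\times L$ matrix with entries $\pm L^{-1/2}$ (a Walsh--Hadamard matrix), and put
\[
J:=\sum_{b,b'\le m}U^m_{bb'}\,\psi^{(2)}_{m,b}\otimes\psi^{(2)}_{m,b'},\qquad \Lambda:=\sum_{i,j\le L}U^L_{ij}\,\psi^{(3)}_{L,i}\otimes\psi^{(1)}_{L,j}.
\]
These are partial isometries, and their kernels have $C^r$-norms at most $Cm^a$ and $CL^a$. The operator $J$ maps $V:=\operatorname{span}\{\psi^{(2)}_{m,b}:b\le m\}$ onto itself. From here to the end of Section \ref{sec:det} we set
\[
\sigma:=c_0m^{-a}/4,\qquad K_0:=c_0\,\chi\otimes\chi+\sigma J .
\]
The constant $c_0$ is so small that the kernel of $K_0$ lies in $\frac12\mathcal K$. Each perturbation $H$ below carries a small constant factor $c_1$, which ensures that its kernel lies in $\frac12\mathcal K$ as well.

The source set moves when the kernel is perturbed. The following lemma controls this.

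\begin{lemma}\label{lem:source}
Let $K=K_0+H$, where $H^*\chi=0$, $HV=\{0\}$ and $\|H\|\le h\le\sigma/4$. Let $z\in V$ and $x^\circ:=\chi+z$. Assume that $\|z\|\le C'\sigma^\nu$ and $h\le C'\sigma^{\nu-1}$. Then there is $x\in\rho\mathcal X_\nu(K)$ with
\[
\|x-x^\circ\|\le\rho\,h\sigma^{\nu-1},\qquad \|K(x-x^\circ)\|\le\rho\,h^2\sigma^{\nu-1},
\]
where $\rho$ depends only on $C',r,d,\nu$. If $K$ has rank $m+1$, then $Kx=Kx^\circ$.
\end{lemma}

\begin{proof}
By Weyl's inequality, $K$ has one singular value within $h$ of $c_0$ and $m$ singular values within $h$ of $\sigma$. All others are at most $h$. Let $\Pi_1$ and $\Pi$ project onto the first and onto the first $m+1$ right singular vectors, and put $x:=\Pi x^\circ$. A direct calculation gives
\[
(K^*K-c_0^2)\chi=K^*H\chi,\qquad (K^*K-\sigma^2)z=\sigma H^*Jz .
\]
We apply $I-\Pi_1$ and $I-\Pi$ to the first identity, and $I-\Pi$ to the second. This yields
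\[
\|(I-\Pi_1)\chi\|\le C\sigma h,\qquad\|(I-\Pi)\chi\|\le Ch^2,\qquad\|(I-\Pi)z\|\le2h\|z\|/\sigma .
\]
The first bound shows that $\|(K^*K)^{-\nu/2}x\|\le C\big(1+\sigma^{-\nu}(\sigma h+\|z\|)\big)$, which is bounded by assumption. The other two bounds give the estimate for $\|x-x^\circ\|$. Finally, $\|K(I-\Pi)\|\le h$, and $K(I-\Pi)=0$ if $K$ has rank $m+1$.
\end{proof}

The next lemma lets us work with idealised solutions and data.

\begin{lemma}\label{lem:red}
For every $C_2$ there is $\eta>0$ with the following property. Let $(k,x^\circ,y^\circ)$ be a random triple with $k\in\mathcal K$, and let $B>0$. Suppose that
\begin{itemize}
\item[(i)] $\E\|x^\circ-\bar x\|^4\le C_2B^4$ for some deterministic $\bar x$;
\item[(ii)] every method with budget $N$, run on the data $y^\circ+\delta Z$, has $\E\|\hat x-x^\circ\|^2\ge B^2$;
\item[(iii)] with probability at least $1-\eta$ there is $x\in\rho\mathcal X_\nu(K)$ with $\|x-x^\circ\|\le\eta B$ and $\|Kx-y^\circ\|\le\eta\delta$.
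\end{itemize}
Then $e(\delta,N)\ge\eta B/\rho$.
\end{lemma}

\begin{proof}
Otherwise some method has worst-case error below $\eta B$ on the sets $\rho\mathcal X_\nu(K)$. On the event in (iii), the laws of $Kx+\delta Z$ and $y^\circ+\delta Z$ are within $\eta$ in total variation. By Markov's inequality, the method run on $y^\circ+\delta Z$ therefore satisfies $\Prob(\|\hat x-x^\circ\|>2\sqrt\eta B)\le3\eta$.

Project $\hat x$ onto the ball of radius $\eta^{-1/4}B$ around $\bar x$. By (i), $x^\circ$ lies in this ball except with probability $C_2\eta$. So the projected estimate has error at most $2\sqrt\eta B$ outside an event of probability $(3+C_2)\eta$. By (i) and the Cauchy--Schwarz inequality, its mean squared error is at most $C(C_2)\sqrt\eta B^2$. For small $\eta$ this contradicts (ii).
\end{proof}

In two of the steps below we verify (i) and (ii) by a classical argument going back to Bakhvalov \cite{bak}. Suppose that $x^\circ=\bar x+\sum_e\theta_ev_e$, with at least $2N$ independent random signs $\theta_e$ and vectors $v_e$ of equal norm. Suppose further that $y^\circ$ is deterministic and that each kernel value depends on at most one sign. Given everything the method has seen, the unread signs are still independent and symmetric. Hence
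\begin{equation}\label{eq:signs}
\text{(i) and (ii) hold with}\quad B^2=\tfrac12\sum_e\|v_e\|^2\quad\text{and}\quad C_2=12 .
\end{equation}

\paragraph{Step 1: $e(\delta,N)\ge c\delta^\kappa$.}
Take $K=K_0$ and $x^\dagger\in V$ with $\|x^\dagger\|\le\sigma^\nu$. This is the problem of estimating an $m$-dimensional Gaussian mean in a ball of radius $\sigma^\nu$ at noise level $\delta/\sigma$. Its minimax error is at least $c\min(\sigma^\nu,\sqrt m\,\delta/\sigma)$, as follows from Assouad's lemma \cite[Chapter 2]{tsy}. Choose $m\asymp\delta^{-1/(a\nu+\beta+1)}$. The bound holds even if the kernel is known.

\paragraph{Step 2: $e(\delta,N)\ge cN^{-a\nu/(2+\nu)}$ for $\nu\le2$.}
Choose $m\asymp N^{1/(2+\nu)}$ and the smallest $L\in\D$ with $mL\ge2N$. Then $L\asymp m^{1+\nu}$. With independent signs $\theta_{bj}$ put
\[
H:=c_1L^{-a}m^{-1/2}\sum_{b\le m,\ j\le L}\theta_{bj}\,\psi^{(2)}_{m,b}\otimes\psi^{(1)}_{L,j},\qquad z:=-\sigma^{-1}J^*H\chi .
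\]
Let $K:=K_0+H$ and $x^\circ:=\chi+z$. Since $H$ maps into $V$, we have $Kx^\circ=c_0\chi=:y^\circ$. So \eqref{eq:signs} applies, with $B\asymp L^{-a}/\sigma\asymp\sigma^\nu$.

By (M3) and Markov's inequality, with probability at least $1-\eta$ we have
\[
\|H\|\le h:=CL^{-\beta}m^{-1/2}\le C\sigma m^{-\beta\nu}\qquad\text{and}\qquad\|z\|\le C\sigma^\nu .
\]
For large $N$ we have $h\le\sigma/4\le\sigma^{\nu-1}$, and $K$ has rank $m+1$. Lemma \ref{lem:source} provides $x$ with $Kx=y^\circ$ and $\|x-x^\circ\|\le Cm^{-\beta\nu}\sigma^\nu\le\eta B$. Lemma \ref{lem:red} gives the claim.

\paragraph{Step 3: $e(\delta,N)\ge cN^{-a/2}$ for $\delta\ge N^{-a}$.}
Let $L\in\D$ be smallest with $L^2\ge2N$. With independent signs $\theta_{ij}$ put
\[
H:=c_1L^{-\beta-1}\sum_{i,j\le L}\theta_{ij}\,\psi^{(1)}_{L,i}\otimes\psi^{(2)}_{L,j},\qquad K:=c_0\,\chi\otimes\chi+H .
\]
Let $x^\circ:=K^*\chi/c_0=\chi+H^*\chi/c_0$ and $y^\circ:=c_0\chi$. Then \eqref{eq:signs} applies, with $B\asymp c_1L^{-a}$. By (M3), $\|H\|\le h:=Cc_1L^{-a}$ with probability at least $1-\eta$.

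Since $H\chi=0$, we have $(KK^*-c_0^2)\chi=HH^*\chi$. All singular values of $K$ but the first are at most $h$. So the projection $\Pi'$ onto the first left singular vector satisfies $\|(I-\Pi')\chi\|\le Ch^2$. The vector $x:=K^*\Pi'\chi/c_0$ is a bounded multiple of the first right singular vector, hence $x\in\rho\mathcal X_\nu(K)$. Moreover,
\[
\|x-x^\circ\|\le Ch^3,\qquad\|Kx-y^\circ\|\le Ch^2\le Cc_1^2N^{-a}\le Cc_1^2\delta .
\]
For $c_1$ small and $N$ large, Lemma \ref{lem:red} gives the claim.

\medskip
It remains to obtain $\delta_N^\kappa$ for $N<N_\delta$. This is the main step. We will hide $m$ small numbers $\mu_b$ in an array of random kernel coefficients. The data reveal noisy row sums of this array, and the method may use them to decide where to look. The next lemma shows that this does not help. Its proof adapts the van Trees inequality, see Gill and Levit \cite{gl}.

Let $\varphi(u):=\cos^2(\pi u/2)\one_{[-1,1]}(u)$. This is a $C^1$ probability density with $\int\varphi'^2/\varphi=\pi^2$.

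\begin{lemma}\label{lem:vt}
Consider an array with $L\ge2$ columns and at most $C'L$ rows, in which each row $\iota$ belongs to one of $m$ blocks, denoted $b(\iota)$. Let $t>0$. Let all $\mu_b/t$ and $u_{\iota j}$ have density $\varphi$, let all $\zeta_\iota$ be standard normal, and let these variables be independent. Put
\[
\theta_{\iota j}:=\mu_{b(\iota)}+u_{\iota j},\qquad Y_\iota:=\sum_{j\le L}u_{\iota j}+\sqrt L\,\zeta_\iota .
\]
A randomised procedure sees $Y$, reads at most $N'$ entries of $\theta$ adaptively, and returns $\hat\mu\in\mathbb R^m$. Then
\[
\E|\hat\mu-\mu|^2\ge\frac{c\,m^2}{m/t^2+N'+L},
\]
where $c$ depends only on $C'$.
\end{lemma}

\begin{proof}
We may fix the seed and assume that $\hat\mu$ is bounded. Let $f$ be the joint density of $(\mu,\theta,Y)$ and let $\varphi_t$ be the density of $\mu_b$. For an entry $e=(\iota,j)$ put
\[
\xi_e:=\partial_{\theta_e}\log f=\frac{\varphi'}{\varphi}(u_e)+\frac{\zeta_\iota}{\sqrt L}.
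\]
Apart from the factor $\prod_b\varphi_t(\mu_b)$, the density depends on $(\mu,\theta)$ only through $u$. Hence
\[
\partial_{\mu_b}\log f=\frac{\varphi_t'}{\varphi_t}(\mu_b)-\sum_{e\text{ in block }b}\xi_e .
\]
Let $\mathcal Q$ be the set of entries which are read. Whether $e$ is read does not depend on $\theta_e$. If it is not read, then $\hat\mu$ does not depend on $\theta_e$ either. Integration by parts in $\mu_b$ and in $\theta_e$, respectively, therefore gives
\[
\E\big[(\hat\mu_b-\mu_b)\,\partial_{\mu_b}\log f\big]=1,\qquad\E\big[(\hat\mu_b-\mu_b)\one_{\{e\notin\mathcal Q\}}\xi_e\big]=0 .
\]
Let $\Xi_b$ be the sum of $\xi_e$ over the entries of block $b$ which are read. Then
\[
m=\sum_b\E\Big[(\hat\mu_b-\mu_b)\Big(\frac{\varphi_t'}{\varphi_t}(\mu_b)-\Xi_b\Big)\Big].
\]
By the Cauchy--Schwarz inequality it suffices to show that $\sum_b\E\,\Xi_b^2\le C(N'+L)$.

We start with the mixed terms. Write $e'\prec e$ for the event that both entries are read and $e'$ is read first. This event does not depend on $\theta_e$. The derivative $\partial_{\theta_e}\xi_{e'}$ equals $-1/L$ if the two entries lie in the same row, and $0$ otherwise. Integration by parts in $\theta_e$ shows that $\E[\one_{\{e'\prec e\}}\xi_{e'}\xi_e]$ equals $\Prob(e'\prec e)/L$ in the first case and vanishes in the second. If $n_\iota\le L$ entries are read in row $\iota$, the mixed terms thus add up to at most $L^{-1}\E\sum_\iota n_\iota^2\le N'$.

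The diagonal terms add up to at most
\[
2\sum_e\E\Big[\one_{\{e\in\mathcal Q\}}\frac{\varphi'^2}{\varphi^2}(u_e)\Big]+2\sum_\iota\E\zeta_\iota^2 ,
\]
and the second sum is at most $C'L$. For the first sum, condition on $\mu$, $Y$ and all entries of $\theta$ except $\theta_e$. This determines the event $\{e\in\mathcal Q\}$ and the number $w:=\sqrt L\zeta_\iota+u_e$. The conditional density of $u_e$ is proportional to $\varphi(u)\exp(wu/L-u^2/(2L))$. If $|w|\le L$, it is at most $\exp(5/2)\varphi(u)$. If $|w|>L$, then $|\zeta_\iota|\ge\sqrt L/2$, and this event is independent of $u_e$. So the first sum is at most
\[
\sum_e\big(C\,\Prob(e\in\mathcal Q)+C\exp(-L/8)\big)\le C(N'+1).\qedhere
\]
\end{proof}

\paragraph{Step 4: $e(\delta,N)\ge c\delta_N^\kappa$ for $\delta>0$ and $N<N_\delta$.}
Let $L\in\D$ be smallest with $L\ge L_\delta$. Then $L\ge\sqrt N$ and $\delta_N\asymp L^{-\beta}N^{-1/2}$. Let $m\in\D$ be largest with $m^{a\nu+\beta+1}\delta_N\le1$, so that $\sigma^\nu\asymp\delta_N^\kappa$. By Steps 2 and 3 we may assume that $\delta_N^\kappa\ge N^{-a\nu/(2+\nu)}$ if $\nu\le2$, and that $\delta_N^\kappa\ge N^{-a/2}$ if $\nu>2$. In both cases
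\begin{equation}\label{eq:regime}
m\le N^{\frac1{2+\nu}}\le L^{\frac2{2+\nu}},\qquad mL\le CN,\qquad L^{-a}\le C\sigma^{\nu-1}.
\end{equation}
For the second inequality, note that $L^\beta N^{1/2}\asymp m^{a(2+\nu)-\beta}\le N^am^{-\beta}$. The third follows from $L^{-a}\le C\sigma$ if $\nu\le2$, and from $L^{-a}\le N^{-a/2}\le C\sigma^\nu$ if $\nu>2$.

Take a smooth partition of unity $(\omega_i)$ on $\Omega$ with at most $CL$ elements, supports of diameter at most $CL^{-1/d}$, bounded overlap, and derivatives of order $l\le r$ bounded by $CL^{l/d}$. The rows of our array are the pairs $\iota=(b,i)$ for which $\phi_\iota:=\psi^{(2)}_{m,b}\,\omega_i$ is not zero, and $b(\iota):=b$. There are at most $CL$ rows, and
\begin{equation}\label{eq:rows}
\sum_{\iota:\,b(\iota)=b}\phi_\iota=\psi^{(2)}_{m,b},\qquad\Big\|\sum_\iota\alpha_\iota\phi_\iota\Big\|^2\le C\,\frac mL\sum_\iota\alpha_\iota^2 .
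\end{equation}
Let $\mu$, $u$ and $\theta$ be as in Lemma \ref{lem:vt}, with $t:=\sqrt{m/N}$. Then $t\le\min(1,CL^{-1/2})$. Put
\begin{equation}\label{eq:Hz}
H_1:=c_1L^{-a}m^{-1/2}\sum_{\iota,j}\theta_{\iota j}\,\phi_\iota\otimes\psi^{(1)}_{L,j},\qquad z:=-\frac{c_1gL^{-\beta}}{\sigma\sqrt m}\,J^*\sum_b\mu_b\psi^{(2)}_{m,b},
\end{equation}
and let $H:=H_1+c_1L^{-a}\Lambda$, $K:=K_0+H$, $x^\circ:=\chi+z$ and $y^\circ:=Kx^\circ$.

\emph{Conditions (i) and (ii).} By \eqref{eq:rows}, the term $\sigma Jz$ cancels the contribution of $\mu$ to $H_1\chi$ exactly. Hence
\[
y^\circ=c_0\chi+c_1L^{-a}\Lambda\chi+\Phi\Big(\sum_ju_{\iota j}\Big)_\iota,\qquad\text{where}\quad\Phi\alpha:=\frac{c_1gL^{-\beta-1}}{\sqrt m}\sum_\iota\alpha_\iota\phi_\iota .
\]
Again by \eqref{eq:rows}, $L\|\Phi\|^2\le Cc_1^2L^{-2\beta-2}\le\delta^2$ for small $c_1$. So the data $y^\circ+\delta Z$ can be simulated from $Y$: add the deterministic part of $y^\circ$ to $\Phi Y+(\delta^2-L\Phi\Phi^*)^{1/2}Z'$, with an independent white noise $Z'$. Each kernel value is determined by a bounded number of entries of $\theta$. Thus every method with budget $N$ is a procedure as in Lemma \ref{lem:vt}, with $N'\le CN$. As $L\le CN$, that lemma gives $\E|\hat\mu-\mu|^2\ge cm^2/N=cmt^2$. The vector $z$ is a multiple of an isometric image of $\mu$, and $|\mu|^2\le mt^2$. So (i) and (ii) hold with $\bar x=\chi$ and
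\[
B\asymp\sigma^{-1}L^{-\beta}t\asymp m^{\beta+1}\delta_N\asymp\sigma^\nu .
\]

\emph{Condition (iii).} By (M3) and $t\le CL^{-1/2}$, the matrix $\theta$ has norm at most $C\sqrt L$ with probability at least $1-\eta$. On this event $\|H\|\le h:=CL^{-a}$, by \eqref{eq:rows}.

Let first $\nu\ge1$. By \eqref{eq:regime}, $h/\sigma\to0$ as $N\to\infty$, and Lemma \ref{lem:source} applies. It provides $x$ with
\[
\|x-x^\circ\|\le C(h/\sigma)\sigma^\nu\le\eta B,\qquad\|Kx-y^\circ\|\le CL^{-2\beta-1}\le CL^{-\beta}\delta\le\eta\delta
\]
for large $N$.

Let now $\nu<1$. Here $x^\circ$ itself is admissible, which is the purpose of the term $\Lambda$. Indeed, $K^*Jz=\sigma z+H_1^*Jz$, and $K^*\Lambda v=c_1L^{-a}v$ for every $v$ in the span of the $\psi^{(1)}_{L,j}$. This span contains $H_1^*Jz$. Hence $z=K^*w$ with
\[
w:=\sigma^{-1}\big(Jz-c_1^{-1}L^a\Lambda H_1^*Jz\big),\qquad\|w\|\le C\|z\|/\sigma .
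\]
By the interpolation inequality, $\|(K^*K)^{-\nu/2}z\|\le\|z\|^{1-\nu}\|w\|^\nu\le C$. The same holds for $\chi=K^*\chi/c_0$. So (iii) holds with $x=x^\circ$.

Lemma \ref{lem:red} now gives $e(\delta,N)\ge c\sigma^\nu$, which completes Step 4.

\medskip
The larger of the last two terms in \eqref{eq:lower} is covered by Step 2 if $\nu\le2$, and by Step 3 if $\nu>2$. The first term is covered by Steps 1 and 4. This proves \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{th2}}\label{sec:det}

Put $m_*:=\delta^{-1/(a\nu+\beta+1)}$. Then $\delta^\kappa=m_*^{-a\nu}$ and $N_\delta^{\det}=m_*^{2a(1+\nu)/\beta}$.

For the upper bound, choose $m\asymp m_*$ and put $\alpha:=m^{-a}$. Choose $L\asymp(N_\delta^{\det})^{1/2}$ so that $\gamma:=\|K-K_L\|\le\alpha^{1+\nu}/2$. Computing $K_L$ takes $r^{2d}L^2$ kernel values. Apply spectral cut-off for $K_L$ at the threshold $\alpha$. Each retained singular value corresponds to a singular value of $K$ above $\alpha/2$, and by Lemma \ref{lem:dim} there are at most $Cm$ of these. By Lemma \ref{lem:bias} the error is at most
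\[
C\big(\alpha^\nu+\gamma/\alpha+\sqrt m\,\delta/\alpha\big)\le C\delta^\kappa .
\]

For the lower bound let $\Gamma\ge1$ be a large number, and choose $m\asymp m_*/\Gamma$ and $L\in\D$ with $L^{-\beta}\asymp\sigma^{1+\nu}$. We use the functions $\phi_\iota$ from \eqref{eq:rows}. Run the given method on the kernel of $K_0$, and mark each pair $(\iota,j)$ for which the kernel of $\phi_\iota\otimes\psi^{(1)}_{L,j}$ is nonzero at one of the nodes. There are at most $CN$ marks. Call a row \emph{bad} if it has more than $L/2$ marks, so that at most $CN/L$ rows are bad.

Put $w_{\iota j}:=0$ in bad rows and at marked positions. In the other positions of a row let $w_{\iota j}\in[1,2]$ be constant, with $\sum_jw_{\iota j}=L$. For $\mu\in\{-1,1\}^m$ define $H_1$ and $z=z_\mu$ by \eqref{eq:Hz} with $\theta_{\iota j}:=\mu_{b(\iota)}w_{\iota j}$, and let $K_\mu:=K_0+H_1$. All these kernels agree with that of $K_0$ at the nodes. So for every $\mu$ the method chooses the same nodes and receives the same values.

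We have $\|z_\mu\|\asymp\sigma^\nu$, and $\|H_1\|\le CL^{-\beta}\le C\sigma^{1+\nu}$ because the kernel of $H_1$ is bounded by $CL^{-\beta}$. The cancellation of Step 4 fails only in the bad rows. Thus, by \eqref{eq:rows},
\[
\|K_\mu(\chi+z_\mu)-c_0\chi\|^2\le CL^{-2\beta}N/L^2 .
\]
For small $\delta$, Lemma \ref{lem:source} provides $x_\mu\in\rho\mathcal X_\nu(K_\mu)$ with
\[
\|x_\mu-\chi-z_\mu\|\le C\sigma^{2\nu},\qquad\|K_\mu x_\mu-c_0\chi\|^2\le C\sigma^{2+2\nu}\big(N/L^2+\sigma^{4\nu}\big).
\]
On the other hand, $m\delta^2\ge c_\Gamma\sigma^{2+2\nu}$ with a constant $c_\Gamma>0$. So if $N/L^2$ and $\delta$ are small enough, depending on $\Gamma$, the law of the data under each $\mu$ has Kullback--Leibler divergence at most $m/100$ from the law of $c_0\chi+\delta Z$.

By the Varshamov--Gilbert lemma \cite[Lemma 2.9]{tsy} there are $2^{m/8}$ sign vectors at mutual Hamming distance at least $m/8$. The corresponding $x_\mu$ are $c\sigma^\nu$ apart. Fano's inequality now gives
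\[
e^{\det}(\delta,N)\ge c\sigma^\nu\ge c\,\Gamma^{a\nu}\delta^\kappa,
\]
with $c$ independent of $\Gamma$. Choose $\Gamma$ with $c\,\Gamma^{a\nu}>A$. For fixed $\Gamma$, $L^2$ is of the order of $N_\delta^{\det}$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{th3}}

Here $S=\Omega$, $\varepsilon=L^{-\beta-1}\le\delta$, and $\sigma=m^{-a}$ again. The two norm bounds of Lemma \ref{lem:T} do not involve $m$. So \eqref{eq:path} holds for all $m\in\mathcal M$ simultaneously, with probability at least $1-2n^{-a}$.

By Lemma \ref{lem:dim}, $\|W_mZ\|^2$ has mean and variance at most $Cm$. Next, $W_m(F-\E F)x^\dagger$ is a sum of independent centred vectors $Y_i$, with $\|Y_i\|\le C\varepsilon$ by \eqref{eq:Xbound}. By Lemma \ref{lem:T} its covariance satisfies $\Sigma\le C\varepsilon^2W_mW_m^*$. Hence its squared norm has mean at most $Cm\varepsilon^2$, and variance at most
\[
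\sum_i\E\|Y_i\|^4+2\operatorname{tr}\Sigma^2\le Cm\varepsilon^4 .
\]
Since also $\|\E F\|\le C\varepsilon$, Chebyshev's inequality gives $\|W_m\zeta\|\le C\sqrt m\,\delta$, except with probability $C/m$. These probabilities sum to at most $C/\log n$ over $\mathcal M$.

By \eqref{eq:second} and Markov's inequality, $\|F^*\zeta\|\le\delta L^{-\beta}\log n$, except with probability $C/\log n$. In that case $\sigma^{-2}\|F^*\zeta\|\le m^{\beta+1}\delta$ for all $m\in\mathcal M$. Altogether, with probability at least $1-C/\log n$,
\[
\|x_m^\delta-x^\dagger\|\le C_3\big(\|R_mx^\dagger\|+m^{\beta+1}\delta\big)\qquad\text{for all }m\in\mathcal M,
\]
where $C_3$ depends only on $r$ and $d$. Put $\tau_0:=4C_3$.

Let $m_1\in\D$ with $m_1\asymp\delta^{-1/(a\nu+\beta+1)}$. For $\nu\le2\beta+2$ we have $n^{-a/2}\le\delta^\kappa$. So for $A\ge1$, Lemma \ref{lem:bias} gives $\|R_{m_1}x^\dagger\|\le A\delta^\kappa$, except with probability $C/A^2$. Let $m_2$ be the smallest element of $\D$ with $m_2\ge m_1$ and $m_2^{\beta+1}\delta\ge A\delta^\kappa$. For fixed $A$ and small $\delta$ it lies in $\mathcal M$. Since $\|R_mx^\dagger\|$ is non-increasing in $m$, we obtain $\|x^\delta_m-x^\dagger\|\le2C_3m^{\beta+1}\delta$ for all $m\ge m_2$ in $\mathcal M$. Therefore $\hat m\le m_2$, and
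\[
\|x^\delta_{\hat m}-x^\dagger\|\le(\tau+2C_3)\,m_2^{\beta+1}\delta\le C\tau A\delta^\kappa .\qquad\qed
\]

\subsection{Proof of the corollaries}

Let $N^*:=\max(N_\delta,\delta^{-2\kappa/a})$. The first entry is the larger one exactly if $\nu\le2\beta+2$, so $N^*$ is the order claimed in Corollary \ref{cor1}. For $N=\lceil N^*\rceil$ we have $\delta_N=\delta$ and $N^{-a/2}\le\delta^\kappa$. The middle term of \eqref{eq:upper} is smaller than $\delta^\kappa$ by a power of $\delta$, because $(\beta+1)(2+\nu)/2<a\nu+\beta+1$. Hence $e(\delta,N)\le C\delta^\kappa$.

Now fix $\epsilon\in(0,1)$ and let $N=\lfloor\epsilon N^*\rfloor$. For small $\delta$ we have $\delta\ge N^{-a}$, since $2a>\beta+1$. So \eqref{eq:lower} applies, and its first or its third term gives
\[
e(\delta,N)\ge c\min(\epsilon^{-\kappa/2},\epsilon^{-a/2})\,\delta^\kappa .
\]
This exceeds $A\delta^\kappa$ if $\epsilon$ is small. The deterministic statement is Theorem \ref{th2}. Its exponent exceeds both $\frac2{\beta+1}$ and $\frac{2\nu}{a\nu+\beta+1}$, because $a>\beta$. This proves Corollary \ref{cor1}.

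For $N\le N_\delta$, the inequality $\delta_N^\kappa\ge N^{-a\nu/(2+\nu)}$ is equivalent to $N\ge N_\delta^{(2+\nu)/(2+2\nu)}$. In the range of Corollary \ref{cor2} it holds with a polynomial margin, which absorbs the logarithm. So $\delta_N^\kappa$ dominates both bounds of Theorem \ref{th1}. The same margin shows that the choice made in the proof of \eqref{eq:upper} is $L\asymp L_\delta$, and then $q/L\asymp N/N_\delta$. \qed

\section{An example and open points}\label{sec:ex}

Table \ref{tab} evaluates Corollary \ref{cor1} for twice continuously differentiable kernels on the unit square. With the usual calibration $\delta\asymp D^{-1/2}$ for $D$ noisy measurements, the critical budget for $\nu\le6$ is $D^{1/3}$. The full matrix has $D^2$ entries. The table contains proved exponents only; we have not carried out numerical experiments.

\begin{table}[h]
\centering
\caption{Exponents for $d=1$ and $r=2$. The minimax rate is $\delta^\kappa$, and it is attained with $\delta^{-p}$ kernel values but not with essentially fewer.\label{tab}}
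\begin{tabular}{l|ccccc}
\toprule
$\nu$ & $1/2$ & $1$ & $2$ & $6$ & $10$\\
\midrule
$\kappa$ & $5/17$ & $5/11$ & $5/8$ & $5/6$ & $25/28$\\
$p$, arbitrary methods & $2/3$ & $2/3$ & $2/3$ & $2/3$ & $5/7$\\
$p$, deterministic nodes & $15/17$ & $10/11$ & $15/16$ & $35/36$ & $55/56$\\
\bottomrule
\end{tabular}
\end{table}

Two gaps remain in Theorem \ref{th1}, both for budgets polynomially below the critical one. For $\nu\le2$ the middle terms of the two bounds differ by a power of $\log N$, which comes from Lemma \ref{lem:rows}. For $\nu>2$ and $\delta<N^{-a}$ we have not proved a matching lower bound.

The results are worst-case statements over $\mathcal K$. Kernels with additional structure, such as convolution kernels, piecewise smooth kernels or kernels of low rank, may need fewer values. Finally, we have counted kernel values and not arithmetic operations. It would be interesting to know whether an iterative method with a discrepancy principle in the spirit of \cite{jahn}, applied to \eqref{eq:T}, reaches the minimax rate with an operation count of the same order.

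\end{document}
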